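# Cyclic relaxation for minimum cost flow can take superpolynomial time when the costs are uniformly random

Claude

*Autonomous unpublished manuscript*

We study the relaxation method of Bertsekas, started from zero prices, with the nodes visited cyclically and one iteration made per visit. We construct networks with $n$ nodes and integer flow bounds at most $n$ on which, for independent arc costs uniform on $[0,1]$, the method makes $n^{\Omega(\log n)}$ ascent steps with probability tending to one. The network and the node order are fixed before the costs are drawn. Hence this method, unlike the successive shortest path method, does not have polynomial smoothed complexity. In the proof, the method's own iterations compare the random costs, run the Karmarkar–Karp differencing algorithm on them, and start a price war on a cycle of almost zero cost. If the node order may depend on the costs, the bound becomes $\exp(n^{\Omega(1)})$.

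*Key words:* Relaxation, Network Flow, Dual Ascent, Smoothed Analysis, Number Partitioning.

## 1. Introduction

Let a directed graph have $n$ nodes and a set $\mathcal A$ of arcs. Arc $(i,j)$ has a cost $a_{ij}$ and integer bounds $l_{ij}\le c_{ij}$. The minimum cost flow problem is

$$\text{minimize}\quad \sum_{(i,j)\in\mathcal A}a_{ij}f_{ij}\tag{MCF}$$

subject to conservation of flow at each node and to $l_{ij}\le f_{ij}\le c_{ij}$.

The relaxation method was introduced by Bertsekas [2]. Each iteration starts at one node and ends as soon as it has made a price or flow adjustment. On randomly generated problems it was found to be much faster than primal-dual and simplex codes [2, 5]. Its known weakness is the *price war*, a long run of small price changes [3]. With integer data the number of ascent steps is bounded by a polynomial in $n$ and the largest datum, so with small capacities a very long war needs costs that nearly cancel. Polynomial bounds are known for the related $\varepsilon$-relaxation method with scaling [4], and (MCF) can now be solved in nearly linear time [7, 16]. These results do not explain the speed of the original method.

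The natural explanation is that random costs do not nearly cancel. Smoothed analysis [15] makes this precise: the network is arbitrary, and the costs are independent in $[0,1]$ with densities at most $\phi$. In this model Brunsch, Cornelissen, Manthey, Röglin and Rösner [6] proved that the successive shortest path method makes $O(|\mathcal A|n\phi)$ augmentations on average. The lower bounds known for that method and for the network simplex and cycle canceling methods are polynomial in $n$ and $\phi$ [6, 8]. Moreover, binary optimization problems with pseudopolynomial algorithms have algorithms of polynomial smoothed complexity [1].

We show that this explanation fails for cyclic relaxation, already at $\phi=1$. On suitably constructed networks with small capacities, the method started from zero prices needs $n^{\Omega(\log n)}$ ascent steps for most cost vectors. We know of no earlier superpolynomial lower bound for a standard flow method with uniform costs and polynomially bounded capacities.

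A large graph has so many cycles that some have tiny cost. The difficulty is that we do not know which ones when we build the network, so the method must be made to find one. This distinguishes the result from the smoothed lower bound of Michel and Scott [14] for a Max-Cut heuristic, which asserts that a long execution exists. Computations have been embedded in pivoting methods before, with exactly prescribed data [9, 10]. The computation we embed is a form of the differencing method of Karmarkar and Karp [11], analyzed through exponential spacings as in [12, 17].

Section 2 states the result and shows that the method can be made to play a simple game. Section 3 implements logic and exact comparisons in that game. Section 4 gives the differencing algorithm and completes the proof. Section 5 treats variants and limitations.

## 2. The relaxation method and a pushing game

For prices $p$, arc $(i,j)$ is *inactive*, *balanced* or *active* according as $a_{ij}+p_j-p_i$ is positive, zero or negative. *Complementary slackness* requires inactive arcs to be at their lower bounds and active arcs at their upper bounds. The *deficit* $d_i$ is the outflow of node $i$ minus its inflow. The dual functional is

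$$q(p)=\sum_{(i,j)\in\mathcal A}\ \min_{l_{ij}\le x\le c_{ij}}(a_{ij}+p_j-p_i)x,$$

and an *ascent step* is an iteration that increases it.

A balanced arc $(m,k)$ has *room* $c_{mk}-f_{mk}$ at $k$, and a balanced arc $(k,m)$ has room $f_{km}-l_{km}$ at $k$. Let $B_k$ be the set of nodes joined to $k$ by an arc with positive room at $k$. For a node set $S$, let $C(S)$ be its total deficit minus the room, at their ends in $S$, of the balanced arcs between $S$ and its complement. This is the rate at which $q$ increases when the prices in $S$ are lowered.

The following is the iteration of [2, Section 4(a)].

**Relaxation iteration at a node $i$ with $d_i>0$**

*Step 1:* Lower $p_i$ as far as complementary slackness allows. While $C(\{i\})\ge0$, use up all room at $i$ and lower $p_i$ again. If $p_i$ has changed, stop.

*Step 2:* If $B_i$ contains nodes of negative deficit, exchange flow with them and stop.

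*Step 3:* Label $i$ and set $S=\emptyset$. Repeatedly scan a labeled node $k\notin S$, by adding it to $S$ and labeling $B_k$. As soon as $C(S)>0$, use up the room counted in $C(S)$, lower the prices in $S$ until another arc becomes balanced, and stop. If a node of negative deficit is labeled before this happens, augment along the labels and stop.

The *cyclic method* starts from $p=0$, $f=l$, and visits the nodes in numerical order, one *sweep* after another. The *one-sided* version makes one iteration at each visited node of positive deficit. The *two-sided* version also makes the symmetric, price-raising iteration at each visited node of negative deficit.

**Proposition 1.** *There are a constant $\kappa>0$ and feasible networks with $n\to\infty$ numbered nodes, no parallel arcs, and integer bounds in $[0,n]$, with the following property. If the costs are independent and uniform on $[0,1]$, then with probability tending to one both versions of the cyclic method make at least $n^{\kappa\log n}$ ascent steps, whatever scanning order is used in Step 3.*

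The proof is completed in Section 4. We work with *heights* $h_i=-p_i$. Most arcs will have lower bound $0$, an upper bound exceeding the total positive deficit, and zero flow. We write such an arc $(m,k)$ as an *arrow* $k\to m$. It imposes $h_k\le h_m+a_{mk}$, and is *tight* if equality holds and *slack* otherwise.

Let $S$ be the set reachable from $i$ by tight arrows. Suppose that $S$ has no node of negative deficit, and that no arc at $S$ other than an arrow is or becomes balanced. Then *the iteration at $i$ raises $S$ until another arrow becomes tight*. For $S=\{i\}$ this is Step 1. Otherwise it is Step 3, because $C$ is negative as long as a tight arrow leaves the scanned set. We call this iteration a *push*. It is an ascent step and does not depend on the scanning order.

We will often use the following observation:

$$\text{if $m$ rises and $k$ does not, then $k\to m$ is slack until $k$ next rises.}\tag{1}$$

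**Definition 1.** A *game* consists of agents, cells, links, and a finite sequence $W$ of agents, whose entries are called *turns*. One cell is named $v_0$. Each link joins an agent to a cell and has a nonnegative integer *nominal length*. No two links have the same ends. The nominal initial height is $-1$ for agents and $0$ for cells.

A *realization* assigns real lengths and initial heights, each within $1/(10|W|)$ of its nominal value. The *stop* of a link is the height of its cell plus its length. Its *slack* is the stop minus the height of its agent, and it is *tight* if the slack is zero. In a turn, the agent rises to the lowest stop among its links of positive slack, and the cells of its tight links rise with it.

The game has *size* at most $Q$ if the nominal lengths and the numbers of agents, cells, links and turns are all less than $Q$.

**Definition 2.** A realization is *trapped with width* $\gamma>0$ if all turns can be made, no height exceeds $Q-3$, and the following holds at the end. There are agents $y_1,\dots,y_r$, whose last turns came in this order, and distinct cells $v_1,\dots,v_r$, with $v_r=v_0$, such that:

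(a) $y_l$ has a tight link to $v_l$, and a link to $v_{l-1}$ whose slack is $\gamma$ for $l=1$ and zero otherwise;

(b) every other link of $y_l$ is tight or has slack greater than $2$;

(c) every cell tightly linked to some $y_l$ has risen during the play, and has no second tight link except as in (a).

**Proposition 2.** *For every game of size at most $Q$, with $Q$ large, there is a feasible numbered network with $Q\le n\le Q^{O(1)}$ nodes, no parallel arcs, and integer bounds in $[0,n]$, with these properties under independent uniform costs.*

(a) *The costs determine two assignments of lengths and initial heights. In each, the links of nominal length zero have independent lengths uniform on $[0,Q^{-6}]$.*

(b) *On an event of probability $1-O(1/Q)$, both assignments are realizations. On this event, if both are trapped with width at most $\bar\gamma$, then either version of the cyclic method makes at least $\lfloor1/\bar\gamma\rfloor$ ascent steps, for every scanning order.*

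*The network and the event depend on $W$ only through the number of turns of each agent. The order of $W$ affects only the numbering.*

**Proof.** Put $\Lambda=Q^6$. All paths and leaves introduced below use new nodes.

*Links.* Agents and cells are nodes. A link of nominal length $0$ is one arrow from the agent to the cell. A link of nominal length $a\ge1$ is a path of $2a\Lambda$ arrows. Each agent also gets a *leash*, which is a path to $v_0$ of nominal length $Q$. For each cell $v$ we add an extra agent, with an arrow to $v$ and a leash of nominal length $Q+1$.

Define a longer sequence $W^*$. First each extra agent has $2(Q+1)\Lambda$ turns. Then each original agent has one turn for each interior node of its links and leash. Then comes $W$. Put $L=|W^*|$ and $D=L^4$.

*Chains.* For each agent $A$, original or extra, add a path $r_1\to r_2\to\dots\to r_{3L}=A$. Give $r_{2L}$ arrows to $D-3L+1$ leaves.

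*Clock.* Add a node $\pi$ with a path of $2D$ arrows to $v_0$, and an arrow from every agent to $\pi$. Add $L^3$ *timers*, each with an arrow to $\pi$ and arrows to $D$ leaves. Add a node $t$ with an arrow to every timer. If an agent has $\mu$ turns in $W^*$, add for its chain the *narrow* arcs $(r_j,t)$, $2\le j\le\mu$, with bounds $0$ and $1$.

*Mirror.* Add a copy of everything with all arcs reversed, and denote its nodes by primes. Join $\pi$ to $\pi'$ by a *bridge* of $20D$ arrows. Let $b_i=1$ for $\pi$, the timers and the nodes $r_1$, and let $b_t=L+1$. For these nodes add an arc $(i,i')$ with both bounds $b_i$. These arcs create the initial deficits and remain inactive.

Give the arrows capacity $1+\sum_i b_i\le n$. The problem is feasible, because arrows lead from every node of positive deficit through the bridge to its mirror image.

*Numbering.* First come $\pi$, the timers and $t$. Then comes one node for each entry of $W^*$, in order: the $j$th turn of an agent is represented by its node $r_j$. The remaining nodes follow. The mirror half is numbered afterwards in the same way.

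By Hoeffding's and Chernoff's bounds and a union bound, the following hold in both halves with probability $1-O(1/Q)$.

(E1) Each link or leash of positive nominal length $a$ costs within $Q^4$ of $a\Lambda$.

(E2) Any $j\ge L$ consecutive arrows of a chain, of the bridge, or of the path from $\pi$ to $v_0$ cost at least $2j/5$.

(E3) Each timer has at least $2L$ leaves at cost below $L^{-2}$. Some arrow out of $t$ costs less than $L^{-2}$. The narrow arcs and the two arrows out of $\pi$ each cost more than $2L^{-2}$.

(E4) No nontrivial sum of costs with coefficients $0,\pm1$ vanishes.

We follow the first half. The mirror half is idle in the one-sided version and behaves symmetrically in the two-sided version.

*Sweeps $1,\dots,D$.* By (E4), a node pushing into an untouched tree reaches one new node per push, in order of distance. Thus $\pi$ advances along its two paths. By (E2), each $r_1$ reaches all its leaves before its agent. It reaches the agent in sweep $D$, without moving it.

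Each timer reaches one leaf per sweep. Its arrow to $\pi$ does not interfere. In the first $2L$ sweeps the timer is below $L^{-2}$ and $\pi$ is above that level. Afterwards the timer is at height at most $1$, while $h_\pi\ge2L/5$.

By (1), node $t$ rises alone in each sweep, until an arrow to a timer is tight. It reaches no narrow arc. In the first $2L$ sweeps $h_t<2L^{-2}$. Afterwards $h_t\le2$, while every $r_j$ with $j\le L$ has height at least $2L/5$.

*Sweep $D+1$.* Now $h_\pi\ge D/5$ by (E2). The timers have no leaves left, so they rise above $\pi$. Node $t$ follows in Step 1, saturating every narrow arc on the way. Its deficit stays positive, since there are fewer than $L$ such arcs. Every node that represents a turn now has deficit $1$.

We record some bounds that hold from here on, provided $h_{v_0}\le L$. The leashes keep the agents at height at most $2L$, and hence the chains at height at most $5L$. So the narrow arcs stay active and the arrows from agents to $\pi$ stay slack. Also $h_\pi\le3D$, so by (E2) node $\pi$ reaches fewer than $8D$ nodes of the bridge. The two halves therefore do not interact.

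When a node $r_j$ representing a turn is visited in this sweep, the chain from $r_j$ to its agent is tight. Its push is thus a push of the agent. Hence the rest of the sweep executes $W^*$.

Each extra agent reaches its cell and all interior nodes of its leash. This raises the cell to within $Q^4+2$ of $(Q+1)\Lambda$. Each original agent then reaches all its interior nodes and no cell, ending within $Q^4+2$ of $Q\Lambda$. From now on these interior nodes move with their agent, so each path acts as a single link.

Divide lengths by $\Lambda$, and replace each height $h$ by $h/\Lambda-Q-1$. The errors are at most $2Q^{-2}\le1/(10|W|)$, so we have a realization. The sweep plays $W$ in it.

*Later sweeps.* Suppose this realization is trapped with width $\gamma\le\bar\gamma$. Consider a chain whose agent had $\mu$ turns. By (1), each $r_j$ with $j<\mu$ now finds its arrow slack at every visit and rises alone. Only $r_\mu$ pushes the agent. Thus every agent has exactly one turn per sweep, in the order of the last turns in $W^*$. Likewise the timers never move $\pi$, and $t$ never moves a timer.

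Let $O$ be the set of cells tightly linked to the agents $y_l$ at the end of $W$. Assign $v_l$ to $y_l$, and every other cell of $O$ to its only tight agent. We claim that for $\lfloor1/\bar\gamma\rfloor$ sweeps, each turn of $y_l$ raises it and its assigned cells by exactly $\gamma$, and nothing else moves a cell of $O$. We use induction over the iterations.

Consider a link or leash into $O$ from any other agent, or the path from $\pi$ to $v_0$. It is slack at the end of $W$. For links of the game and arrows of extra agents this is Definition 2(c). The leashes and the path have not yet been tight. Between two later turns of that agent, or two pushes of $\pi$, the cell rises. By (1), the connection is therefore slack at the start of every such push, and the push does not move the cell.

At the turn of $y_l$, its link to $v_{l-1}$ has slack $\gamma$, since $v_{l-1}$ has risen once since that link was last tight. Its links to its assigned cells are tight. Its other links and its leash have slack greater than $1$, since it has risen by at most $1$ in all. So it rises by $\gamma$, which proves the claim.

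Throughout, the unscaled height of $v_0$ is at most $2Q\Lambda\le L$, as required. □

## 3. Implementation of logic and comparisons

Each height or stop in a game is an initial height plus at most $2|W|+1$ signed lengths. It therefore differs from its nominal value by less than $1/2$. Hence *stops with different nominal values occur in their nominal order*. Heights and lengths in this section are nominal unless called true.

A *carrier* is an agent with a link of length $0$ to a *target* cell and a link of length $g$ to a *source* cell. We call $g$ its *gain*. Its true gain $\alpha$ is the true length of the second link minus that of the first.

The *ring* has cells $v_0,\dots,v_K$. For $l=1,\dots,K$, *layer* $l$ has two carriers $y_l^0,y_l^1$ from $v_{l-1}$ to $v_l$. One more carrier $y_*$ leads from $v_K$ to $v_0$. All have gain $0$. For a *setting* $\sigma\in\{0,1\}^K$ define

$$s(\sigma)=\sum_{l=1}^K\alpha(y_l^{\sigma_l}),\qquad \gamma(\sigma)=s(\sigma)+\alpha(y_*).\tag{2}$$

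**Proposition 3.** *Consider a deterministic algorithm that runs for at most $M\ge K$ Turing machine steps and outputs a setting $\sigma^*$. Suppose it learns about the lengths only by asking whether $\gamma(\sigma)>0$, or whether $\gamma(\sigma')>\gamma(\sigma)$ for $\sigma'\ne\sigma$. Then there is a game of size $M^{O(1)}$, containing the ring, with the following property. Every realization in which the numbers $\gamma(\sigma)$ are distinct and nonzero, and $\gamma(\sigma^*)>0$, is trapped with width $\gamma(\sigma^*)$.*

**Proof.** By adding dummy questions we may assume that the number and types of the questions are fixed in advance. Let $T$ be $50$ times that number plus $100$. A *mark* at $z$ is a link of length $z$ to a private cell, that is, a fixed stop. We build $W$ from the following procedures.

**Lift.** To lift a cell from a height below $z$ to $z$, use a new agent with a link of length $0$ to the cell and a mark at $z$. Give it two turns.

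**Sensor.** A sensor of amplitude $b\ge4$, for a cell $v$ at height $z\le T$, is a new agent. It has links of lengths $T-2$ and $T-1$ to two new cells, called its *wires*. It also has a link of length $T-z$ to $v$ and a mark at $T+b$.

Three turns *arm* the sensor. It is then tight with $v$, and its wires are at heights $2$ and $1$. One later turn *reads* it.

- If $v$ has not moved in between, the sensor rises to the mark, and $v$ and the wires rise by $b$. We call the sensor *high*.
- If $v$ has risen by any positive true amount, of nominal value $e\in\{0,1\}$, the sensor only catches up with $v$. The wires rise by $e$, and we call the sensor *low*.

The value of $e$ will always be known in advance. So the heights of low wires are known and are at most $3$. By choosing the length of a link to a wire, we can place its stop, in the low case, at any prescribed level of at least $3$.

**Gate.** Take one wire from each of two sensors that have been read. Arm a new sensor of amplitude $2T$ on a new cell $x$. Introduce an agent with links to the two wires, whose stops are $T-2$ and $T-1$ if the wires are low. A high wire will give a stop of at least $T+2$. The agent also has a link of length $T$ to $x$ and a mark at $T+1$. Give it two turns, and read the new sensor.

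If both inputs are high, the agent reaches $x$ and raises it by $1$. Otherwise it ends at height at most $T$ without moving $x$. Thus the new sensor is the NAND of the inputs. A sensor on an untouched cell is a constant. These gates have fan-out two, so they evaluate any Boolean circuit with polynomial overhead.

**Copy.** Let a carrier's source stop be $z$, and let its target be at height at most $z-10$. Lift the target to $z-1$ and give the carrier two turns. The first reaches the target, and the second raises it until the source link is tight. The source does not move, and in true values

$$h_{\rm target}=h_{\rm source}+\alpha.\tag{3}$$

**Lap.** Let $v_0$ be at height $z\ge10$, and let $v_1,\dots,v_K$ be at heights at most $z-10$. Suppose gates have computed a setting $\sigma$. For this lap, link each $y_l^u$ to both wires of a gate that is high exactly when $\sigma_l=u$. Place the low stops at $z-3$ and $z-2$. For $l=1,\dots,K$ in order, lift $v_l$ to $z-1$ and give two turns to each carrier of layer $l$.

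The unselected carrier spends both turns on its wires and ends at $z-2$. The selected carrier performs a copy. In true values, therefore,

$$h_{v_K}=h_{v_0}+s(\sigma).\tag{4}$$

Wires of other laps do not interfere. High wires have stops above $2T$, and low wires of earlier laps are tight. Successive laps will be at least $20$ apart, so wires of later laps have stops of at least $z+14$.

**Test.** Consider a carrier into $v_0$ whose two stops have the same nominal value and lie above it. Arm a sensor of amplitude $4$ on $v_0$, give the carrier two turns, and read the sensor. If the two true stops differ, $v_0$ moves in these two turns exactly when the source stop is the higher one. So the sensor is low exactly in that case.

We now answer the questions. For each question choose a level $z$ such that the ring cells, and the cells $w_1,w_2$ introduced below, are at height at most $z-10$. Lift $v_0$ to $z$, and let $x_0$ be its true height.

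To decide whether $\gamma(\sigma)>0$, perform a lap with $\sigma$ and test $y_*$. By (4), its source stop exceeds its target stop by $\gamma(\sigma)$.

Comparing two settings takes more care, because heights cannot be lowered and a second lap must start higher than the first. We apply one and the same unknown shift after the first lap and before the second, so that it cancels. Introduce cells $w_1,w_2$ and four carriers:

- $e_1$ from $v_K$ to $v_0$, with gain $10$;
- $e_2$ from $v_0$ to $w_1$, with gain $0$;
- $e_3$ from $w_1$ to $w_2$, with gain $0$;
- $e_4$ from $w_2$ to $v_0$, with gain $20$.

Let $\alpha_1,\dots,\alpha_4$ be their true gains, and put $\theta=\alpha_2+\alpha_3+\alpha_4$. Perform the following operations in order.

| Operation | Cell set | Nominal height | True height minus $x_0$ |
|---|---|---|---|
| Lap with $\sigma$ | $v_K$ | $z$ | $s(\sigma)$ |
| Copy $e_2$, then $e_3$ | $w_2$ | $z$ | $\alpha_2+\alpha_3$ |
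| Copy $e_1$ | $v_0$ | $z+10$ | $s(\sigma)+\alpha_1$ |
| Copy $e_2$ | $w_1$ | $z+10$ | $s(\sigma)+\alpha_1+\alpha_2$ |
| Copy $e_4$ | $v_0$ | $z+20$ | $\theta$ |
| Lap with $\sigma'$ | $v_K$ | $z+20$ | $\theta+s(\sigma')$ |
| Copy $e_3$, then $e_4$ | $v_0$ | $z+30$ | $s(\sigma)+\alpha_1+\theta$ |

Every copy raises its target by at least $10$, as required. Now test $e_1$. Its source stop exceeds its target stop by exactly $s(\sigma')-s(\sigma)=\gamma(\sigma')-\gamma(\sigma)$.

After either kind of question, the ring cells and $w_1,w_2$ are at height at most $z+34$. So we may use $z=10,60,110,\dots$ for successive questions. Between questions, gates compute the next question from the earlier answers. By the standard simulation of Turing machines by circuits, $M^{O(1)}$ gates suffice.

Finally compute $\sigma^*$, lift $v_0$ to the next level, perform a lap with $\sigma^*$, and give $y_*$ two turns. The last turn raises $v_0$ by $\gamma(\sigma^*)$.

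The selected carriers, followed by $y_*$, satisfy Definition 2(a). Their other links go to high wires, which are far above them, or to low wires of earlier laps, which are tight. This gives (b).

Each of these carriers raised its target and its low wires in its last turn. Apart from the next selected carrier, the only agents linked to those cells that moved later are unselected carriers, and they ended two units below the ring. This gives (c). No true height exceeds $3T+1$, so a size bound $Q=M^{O(1)}$ suffices. □

## 4. Finding a narrow trap

**Proposition 4.** *For each large integer $k$ there are $K=2^{O(k)}$ and an algorithm as in Proposition 3, with $M=2^{O(k)}$, with the following property. If the true lengths of the source and target links of the ring are independent and uniform on $[0,1]$, then*

$$0<\gamma(\sigma^*)\le2^{-k^2}$$

*with probability tending to one as $k\to\infty$.*

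**Proof.** Put $\beta_l=\alpha(y_l^1)-\alpha(y_l^0)$. These variables are independent, and each is distributed as a sum of four centered uniform variables. So $|\beta_l|\le2$, and on $[0,1]$ its density is

$$\psi(x)=\tfrac43-2x^2+x^3\in[\tfrac13,\tfrac43].\tag{5}$$

A *switch* is a set of layers with two settings, *on* and *off*. Its *value* is the positive amount by which $\gamma$ is larger when it is on. One question turns a layer into a switch of value $|\beta_l|$. One question compares two disjoint switches: put the first on and the second off, and compare with the opposite choice. These two choices also define a new switch, whose value is the difference of the two values.

The algorithm forms disjoint switches in groups $0,1,\dots,8+k$. Layers that end up in no switch are set to $0$. Put $R=2^{5k}$.

*Groups $1,\dots,8$.* Group $j$ has $R$ switches, each the smallest in a new block of $B_j=2^{jk}$ layers. Put $u_j=2^k/B_j$. By (5), the value $X$ of such a switch satisfies

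$$P(X>u_j)\le e^{-2^k/3},\qquad P\bigl(X\ge1/(3B_j)\bigr)\ge\tfrac12.\tag{6}$$

*Groups $8+d$, for $d=1,\dots,k$.* Each has $R$ switches, produced independently as follows. Start with the smallest switches of $4^k$ new blocks of size $B=B_8$. Perform $d$ rounds of differencing and keep the first resulting switch. A round sorts the current $N$ values as $x_1<\dots<x_N$ and keeps the $N/4$ differences

$$x_2-x_1,\quad x_4-x_3,\quad\dots,\quad x_{N/2}-x_{N/2-1}.$$

Let $\Psi$ be the distribution function of $|\beta_l|$, and put $\rho_0=4B/3$. For $x\le B^{-1/2}$, a block minimum has density

$$B\psi(x)(1-\Psi(x))^{B-1}=\rho_0e^{-\rho_0x}\bigl(1+O(x+Bx^2)\bigr).$$

Beyond $B^{-1/2}$, both this law and the exponential law of rate $\rho_0$ have mass $e^{-\Omega(\sqrt B)}$. Their total variation distance is therefore $O(1/B)$. These groups use $kR4^k=k2^{7k}$ blocks. With an error of $O(k2^{-k})$ in probability, we may thus take all their minima to be independent exponentials of rate $\rho_0$.

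Given the order of independent exponential variables, their successive spacings are independent exponentials. The rate of each spacing is the sum of the rates of the variables not yet passed. In a round, each retained spacing has between $N/2$ and $N$ terms in this sum. By induction, given the outcomes of all sorting, the values after $d$ rounds are independent exponentials with rates in $[\rho_d,2^d\rho_d]$, where

$$\rho_{d+1}=\tfrac12\,4^{k-d}\rho_d,\qquad\text{so that}\qquad\rho_k=2^{k^2}\rho_0.$$

Put $u_{8+d}=2^k/\rho_d$. A value $X$ in group $8+d$ satisfies

$$P(X>u_{8+d})\le e^{-2^k},\qquad P\bigl(X\ge2^{-k-1}/\rho_d\bigr)\ge\tfrac12.\tag{7}$$

*Group $0$.* Let $K_1=2^{O(k)}$ be the number of layers used so far. Group $0$ consists of $2^kK_1$ further layers, each a switch. Put $u_0=2$.

In a layer, the larger of the two true gains has a positive constant mean, and the smaller has the opposite mean. All layers outside group $0$, together with $y_*$, contribute at most $K_1+1$ to $|\gamma|$. By Hoeffding's inequality, with probability tending to one,

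$$\gamma>0\ \text{ when all switches are on},\qquad\gamma<0\ \text{ when all are off}.\tag{8}$$

With probability tending to one, every value in group $j$ is at most $u_j$. Also, in each group $j\ge1$, at least $R/4$ values satisfy the lower bound in (6) or (7). The total of group $j$ is then at least $R/(12B_j)$ for $1\le j\le8$. The total of group $8+d$ is at least $R2^{-k-3}/\rho_d\ge2^{2k-2}/\rho_{d-1}$. For large $k$ it follows that

$$\text{the total value of group $j$ is at least $u_{j-1}$}\qquad(1\le j\le 8+k).\tag{9}$$

The algorithm now turns all switches on. It goes through them in order of their groups, and turns each one off if $\gamma$ remains positive.

Put $\eta=u_{8+k}\le2^{-k^2}$. We claim that $\gamma$ never exceeds $\eta$ plus the total value of the switches not yet examined. This holds initially by (8), and turning a switch off preserves it. If a switch is left on, then $\gamma$ is at most its value. That value is at most $\eta$ in the last group, and otherwise at most the total of the next group, by (9). So the claim holds, and at the end $0<\gamma\le\eta$.

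There are $2^{O(k)}$ layers, and all operations are sorting and bookkeeping on them. Hence $M=2^{O(k)}$. □

**Proof of Proposition 1.** Apply Proposition 3 to the algorithm of Proposition 4, and Proposition 2 to the resulting game. The network has $n\le2^{O(k)}$ nodes, and neither it nor its numbering depends on the costs.

In each half, the ring lengths are independent uniform variables multiplied by $Q^{-6}$. This factor changes no answer, and the numbers $\gamma(\sigma)$ are almost surely distinct and nonzero. With probability tending to one, both realizations are therefore trapped with width at most $2^{-k^2}$. The method then makes at least $2^{k^2}\ge n^{\kappa\log n}$ ascent steps. □

## 5. Variants and comparison with other methods

(a) *Other implementations.* Exact line search in Step 3 gives the same pushes, since the slope of $q$ becomes negative at the first new tight arrow. Replacing Step 3 by one classical primal-dual labeling step from node $i$, as in [2, Proposition 1], also gives the same pushes. The case $C(\{i\})=0$ never occurs in the part of the run we analyzed, so it does not matter whether degenerate single node steps are allowed. Proposition 1 holds for all these variants.

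(b) *Integer costs.* Let $m=|\mathcal A|$. Proposition 1 also holds for independent costs uniform on $\{1,\dots,4^m\}$.

To see this, round real costs up to multiples of $4^{-m}$. Conditions (E1)–(E4), the answers to the questions, and the bound on $\gamma(\sigma^*)$ all compare a sum of costs with coefficients $0,\pm1$ to one of polynomially many constants. Rounding changes such a comparison with probability at most $2m4^{-m}$. There are $3^m n^{O(1)}$ comparisons, so with probability tending to one it changes none.

If instead the costs are integers in $\{1,\dots,C\}$, each ascent step gains at least $1$, and the same networks allow at most $mnC$ ascent steps. Thus, for polynomial $C$, the superpolynomial behavior comes from the additional random low-order digits.

(c) *The worst cyclic order.* Smoothed upper bounds for local search are often sought for all orders of the steps. In that sense the lower bound is much larger.

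**Proposition 5.** *There are a constant $\kappa'>0$ and feasible networks with $n\to\infty$ nodes and integer bounds in $[0,n]$ with the following property. For independent uniform costs, with probability tending to one, some numbering of the nodes, depending on the costs, makes both versions of the cyclic method take at least $\exp(n^{\kappa'})$ ascent steps.*

**Proof.** We use a theorem of Lueker [13]. There is a constant $\lambda>0$ such that, for $N$ independent variables uniform on $[-1,1]$, with probability tending to one every point of $[-\frac12,\frac12]$ lies within $e^{-\lambda N}$ of a subset sum.

Add $2^k$ spare layers to the ring of Proposition 4, counting them in $K_1$. That proof gives a setting $\sigma$, zero on the spare layers, with $0<\gamma(\sigma)\le2^{-k^2}$.

The density of $\beta_l$ is at least $1/6$ on $[-1,1]$. So $\beta_l$ can be generated as a mixture that is uniform on $[-1,1]$ with probability $1/3$. With probability tending to one, at least $N=2^k/4$ spare layers are of this kind. Put $\varepsilon=e^{-\lambda N}$ and apply the theorem to the point $2\varepsilon-\gamma(\sigma)$. We obtain a setting $\sigma^*$ with $\varepsilon\le\gamma(\sigma^*)\le3\varepsilon$.

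Use the game that consists of the final lift, the final lap and the two turns of $y_*$. Replace each gate controlling the lap by a sensor of amplitude $2T$ on a private cell, together with a lift of that cell to height $1$. The sensor is high if the lift precedes its arming, and low if the lift comes between arming and reading. Every setting can therefore be selected by reordering $W$, which changes only the numbering. Do this separately in each half. Proposition 2 gives at least $\lfloor1/(3\varepsilon)\rfloor$ ascent steps, with $n\le2^{O(k)}$. □

(d) *What is not proved.* Only the costs are random. The graphs are constructed, and we make no claim about the random graphs used as benchmarks in [2, 5]. The constant $\kappa$ is very small, and we have no matching upper bound.

The proof also depends on moving to the next node after each price change, through observation (1). It does not cover random node selection, or codes that stay at a node until they augment, such as VKILTER in [2].

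On the networks constructed here, the successive shortest path method needs only $O(mn)$ augmentations on average [6]. Each of its iterates is optimal for one member of a fixed one-parameter family of problems. The iterates of relaxation depend on the history of the run, and Section 3 shows that this history can hold an arbitrary polynomial time computation on comparisons of the costs.
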